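# Learning to Bid from Wins and Losses in Non-Stationary First-Price Auctions: The Price of Reactive Opponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu et al. (2025) determine the dynamic regret of a first-price bidder who sees the highest competing bid after every auction. They ask what is achievable when the bidder learns only whether it won. We answer this question for arbitrary competing bids, measuring regret against any benchmark whose bid cap has temporal variation at most $V_T$, where $V_T\ge1$. Standard arguments place the minimax regret between $T^{2/3}V_T^{1/3}$ and $T^{3/4}V_T^{1/4}$. We show that each end is correct for one kind of opponent. If opponents can react to the learner's past bids, every policy suffers $\tilde\Omega(T^{3/4}V_T^{1/4})$ regret, even when the benchmark is fixed in advance and maximizes the expected reward in every round. If they cannot react, a new polynomial-time policy achieves $\tilde O(T^{2/3}V_T^{1/3})$. Reactivity alone therefore changes the exponent of the minimax regret. We also determine both rates when the number of switches of the benchmark is constrained.

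## 1 Introduction

Display advertising is now sold largely through first-price auctions. A winner pays its own bid, so bidders must shade, and the right amount of shading moves with the market. Hu, Fan, Yao, Zhang and Zhou (2025) measure this movement by the temporal variation $V_T$ and the number of switches $L_T$ of the highest competing bid. When that bid is announced after each auction, they prove minimax dynamic regret rates of $\tilde\Theta(\sqrt{TV_T})$ and $\tilde\Theta(L_T)$. They leave open the case of binary feedback, where the learner sees only a win or a loss.

In their model the highest competing bid is both the price to beat and the bid of the benchmark. While these two coincide, binary feedback appears to cost little: in the posted-price counterpart it still allows $\tilde O(\sqrt{TV_T})$ regret (Feng and Rezaeimoghadam 2026). However, persistent noise in the competing bid makes its variation linear in $T$, even if the best bid never moves.

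We therefore keep the two budgets but impose them on the benchmark alone. Restarting a bandit algorithm then gives regret $\tilde O(T^{3/4}V_T^{1/4})$, while concatenating stationary hard instances gives only $\Omega(T^{2/3}V_T^{1/3})$. Hu et al. also name the opponents' adaptation to the learner as a source of non-stationarity. This raises two questions:

*How well can a bidder track a slowly moving benchmark from wins and losses alone? Does it matter whether the opponents respond to its bids?*

### 1.1 Our Contributions

Let the benchmark have variation at most $V_T$ and at most $L_T$ switches, where $1\le V_T\le L_T\le T$.

- Against reactive opponents we prove a lower bound of order $\min\{T^{3/4}V_T^{1/4},T^{2/3}L_T^{1/3}\}/\ln T$ (Theorem 2). Under a variation budget, the restart scheme thus cannot be improved beyond logarithmic factors. The construction needs only a constant value and one opponent who sees the learner's past bids.

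- Against oblivious opponents we give a policy with regret $O(T^{2/3}V_T^{1/3}\ln^{10}T)$ (Theorem 1). Up to logarithms, competing with every benchmark of constant variation is no harder than competing with one fixed bid. The result covers all one-sided Lipschitz rewards under bandit feedback, with any number of discontinuities.

Table 1 combines these results with two standard bounds. For $V_T=1$ and unrestricted switching, the two minimax rates are $\tilde\Theta(T^{2/3})$ and $\tilde\Theta(T^{3/4})$.

**Table 1.** Minimax dynamic regret under binary feedback, up to logarithmic factors.

| Constraint | Oblivious opponents | Reactive opponents |
|---|---|---|
| $V_T$ | $T^{2/3}V_T^{1/3}$ (upper bound new) | $T^{3/4}V_T^{1/4}$ (lower bound new) |
| $L_T$ | $T^{2/3}L_T^{1/3}$ (standard) | $T^{2/3}L_T^{1/3}$ (standard) |
| Both | $T^{2/3}V_T^{1/3}$ (upper bound new) | $\min\{T^{3/4}V_T^{1/4},T^{2/3}L_T^{1/3}\}$ (lower bound new) |

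### 1.2 Key Challenges

The usual lower bound hides a slightly better bid at a fresh location in each batch. Every relocation spends constant variation, so only about $V_T$ relocations are possible. We need polynomially more, which forces almost all moves to be tiny. A learner who finds the better bid once could then follow it.

Two devices prevent this. The opponent withdraws the advantage once it has been tested too often, which caps the information leaked in a batch. The location also moves at every scale, in such a way that two independent paths rarely meet. The capped evidence from different batches then cannot be added up.

The upper bound must exploit the fact that an oblivious opponent cannot withdraw anything. Our policy searches near bids that recently did well, and gives each local search time and range in proportion to its successes. Unrelated good bids could draw these resources away from the benchmark. We avoid this by always crediting older searches first, so that each search faces an environment independent of its own coins. The search recovers only an inverse polylogarithmic fraction of the regret of a given baseline, so we boost it through several layers.

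### 1.3 Paper Organization

Section 2 discusses earlier work. Section 3 gives the model, a mirror descent subroutine and the main results. Sections 4 and 5 prove the upper and lower bounds, and Section 6 concludes.

### 1.4 Notations

We write $[N]=\{1,\dots,N\}$ and $\mathbb 1(\cdot)$ for an indicator. The Bregman divergence of $\psi$ is $D_\psi$, and $e_i$ is the $i$-th unit vector. The symbols $O$ and $\Omega$ hide absolute constants, and a tilde also hides powers of $\ln T$. Throughout, $T\ge2$.

## 2 Related Work

**First-price Auctions.** With full information, Han et al. (2020) obtain $\tilde O(\sqrt T)$ static regret, using the one-sided Lipschitz property of the reward. With binary feedback the static rate is $\tilde\Theta(T^{2/3})$, both for posted prices (Kleinberg and Leighton 2003) and for bidding (Balseiro et al. 2023). Our hard distributions are of the type used in those two papers.

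Paes Leme et al. (2021) and Feng and Rezaeimoghadam (2026) track a slowly moving noiseless threshold from binary feedback. Jiang and Zhao (2026) allow noise within a parametric demand model. We assume neither a slowly moving threshold nor a parametric model.

**Learning in Non-stationary Environments.** Regret against comparators of bounded path length is due to Zinkevich (2003), and the restart scheme to Besbes et al. (2015). Restarting and switching-regret algorithms (Auer et al. 2002, Neu 2015) both give the exponent $3/4$ in our problem. The same exponent appears in the bandit bound of Cesa-Bianchi et al. (2017) for Lipschitz policies of a scalar context. We know of no better earlier upper bound. Nguyen et al. (2025) study non-stationary Lipschitz bandits in terms of the number of significant shifts, rather than the distance the optimum travels.

Gaps between oblivious and adaptive adversaries are known for policy regret (Arora et al. 2012) and for memory-bounded learners (Peng and Zhang 2023, Peng and Rubinstein 2023). Ours concerns ordinary regret, with known budgets and no restriction on the learner.

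**Techniques.** Several of our ingredients adapt earlier ideas.

- An adversary that changes the instance once the best arm has been played often enough appears in Marinov and Zimmert (2021).
- Paths that rarely meet come from Benjamini et al. (1998). Their use in second-moment detection bounds comes from Arias-Castro et al. (2008).
- Giving priority to older candidates, and analyzing a candidate that might have been sampled, follows Peng and Zhang (2023).
- Our subroutine combines multi-scale mirror descent (Bubeck et al. 2019) with implicit exploration (Neu 2015). It yields uneven regret guarantees of the kind studied by Lattimore (2015).
- The layers are a form of boosting (Schapire 1990).

## 3 Problem Formulation and Main Results

### 3.1 Problem Formulation

In round $t\in[T]$, the learner sees its value $v_t\in[0,1]$ and bids $b_t\in[0,1]$. If $m_t\in[0,1]$ is the highest competing bid, the learner earns
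$$r(b_t;v_t,m_t)=(v_t-b_t)\,\mathbb 1(b_t\ge m_t)$$
and observes only $\mathbb 1(b_t\ge m_t)$. A policy $\pi$ may use private randomness.

Opponents are *oblivious* if the sequence $(v_t,m_t)_{t\le T}$ is drawn before play, independently of the learner's randomness. They are *reactive* if $(v_t,m_t)$ is drawn at the start of round $t$ from a law that may depend on $(v_s,m_s,b_s)_{s<t}$.

A benchmark is a deterministic sequence of *caps* $\tau\in[0,1]^T$. It bids $\min\{v_t,\tau_t\}$ in round $t$. The reward of a cap $z$ is
$$r_t(z)=r(\min\{v_t,z\};v_t,m_t)=\max\{v_t-z,0\}\,\mathbb 1(z\ge m_t)\in[0,1],$$
and it is one-sided Lipschitz:
$$r_t(z)-r_t(z')\le z'-z\qquad\text{for } z\le z'. \tag{1}$$
The dynamic regret is
$$\mathrm{DR}_T(\pi,\tau)=\mathbb E\sum_{t=1}^T\big[r_t(\tau_t)-r(b_t;v_t,m_t)\big].$$
Both terms are evaluated on the same realized auctions. We consider benchmarks with
$$\sum_{t=2}^T|\tau_t-\tau_{t-1}|\le V_T,\qquad \sum_{t=2}^T\mathbb 1(\tau_t\ne\tau_{t-1})\le L_T. \tag{2}$$
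The learner knows the budgets, which satisfy $1\le V_T\le L_T\le T$. Taking $L_T=T$ removes the second constraint, and taking $V_T=L_T$ removes the first.

Let $\mathfrak R^{\rm obl}$ and $\mathfrak R^{\rm rea}$ denote $\inf_\pi\sup\mathrm{DR}_T(\pi,\tau)$, where the supremum is over benchmarks satisfying (2) and over oblivious or reactive opponents, respectively.

**Remark 1.** The benchmark and budgets of Hu et al. are the special case of deterministic auctions with $\tau_t=m_t$. Our lower bounds use random competing bids, so they do not apply to that special case. They do keep its defining feature: in every round, the benchmark maximizes the conditional expected reward.

### 3.2 Mirror Descent with Unequal Tolerances

Our policy for oblivious opponents is a collection of *agents*. In each round every agent proposes a cap. One agent is then drawn as the *owner* of the round, independently of the past and of the proposals. The learner plays the owner's cap, computes its reward from the win or loss, and passes that reward to the owner only. The probability $f$ that an agent is drawn is its *share*.

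Consider a batch of $n$ rounds in which an agent's proposals have rewards $\rho_1,\dots,\rho_n$. Its *value* and its observable *score* are
$$Y=\sum_t\rho_t,\qquad \hat Y=n-\frac1f\sum_{t\text{ owned}}(1-\rho_t).$$
They have the same expectation.

An agent may *follow* $d$ advisers, each of which is a fixed cap or an agent that proposes before it. Adviser $i$ has rewards $\rho_{t,i}$, value $Y_i$ and a *tolerance* $\Delta_i$, where $1\le\Delta_1\le\dots\le\Delta_d\le n$.

**Algorithm 1 (following advisers for one batch, with parameter $\Lambda$).** Set $\eta_i=\Lambda/\Delta_i$ and $\psi(p)=\sum_i\eta_i^{-1}p_i\ln p_i$. Let $p_{1,i}=1/(dn)$ for $i>1$, with the remaining mass on adviser 1. In round $t$, draw $I_t\sim p_t$ and copy the proposal of adviser $I_t$. Then set
$$\hat\ell_{t,i}=\frac{(1-\rho_{t,i})\,\mathbb 1(t\text{ owned},\,I_t=i)}{fp_{t,i}+\eta_i},\qquad p_{t+1}=\arg\min_{p\in\text{simplex}}\big\{\langle p,\hat\ell_t\rangle+D_\psi(p,p_t)\big\}.$$

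**Lemma 1.**

(a) *If $\Lambda\ge1+\ln(dn)$, then with probability at least $1-de^{-\Lambda}$, Algorithm 1 satisfies*
$$\hat Y\ge Y_i-2\Delta_i-\frac{3n\Lambda}{f}\sum_{k=1}^d\frac1{\Delta_k}\qquad\text{for all } i\in[d].$$

(b) *Any agent with $\sqrt{n\Lambda/f}\le n$ satisfies $|\hat Y-Y|\le2\sqrt{n\Lambda/f}$ with probability at least $1-2e^{-\Lambda}$.*

*Proof.* (a) Put $\ell_{t,i}=1-\rho_{t,i}$ and $z=\eta_i\ell_{t,i}/(fp_{t,i}+\eta_i)<1$. Then $e^z-1\le z/(1-z)\le\eta_i\ell_{t,i}/(fp_{t,i})$. Given the past and the advisers' proposals, the mean of $e^{\eta_i\hat\ell_{t,i}}$ is therefore at most $e^{\eta_i\ell_{t,i}}$. By Markov's inequality and a union bound, with the stated probability,
$$\sum_t\hat\ell_{t,i}\le n-Y_i+\Delta_i\le2n\qquad\text{for all } i. \tag{3}$$

The standard mirror descent inequality for nonnegative losses gives
$$\sum_t\langle p_t-e_i,\hat\ell_t\rangle\le D_\psi(e_i,p_1)+\frac12\sum_{t,k}\eta_kp_{t,k}\hat\ell_{t,k}^2\le D_\psi(e_i,p_1)+\frac1{2f}\sum_{t,k}\eta_k\hat\ell_{t,k}.$$
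Since $\sum_kp_{1,k}\Delta_k\le\Delta_1+1\le2\Delta_i$, we have
$$D_\psi(e_i,p_1)=\frac{\Delta_i(\ln(1/p_{1,i})-1)+\sum_kp_{1,k}\Delta_k}{\Lambda}\le\Delta_i.$$
Finally, $n-\hat Y=\sum_{t,k}(p_{t,k}+\eta_k/f)\hat\ell_{t,k}$. Hence
$$n-\hat Y\le\sum_t\hat\ell_{t,i}+\Delta_i+\frac3{2f}\sum_{t,k}\eta_k\hat\ell_{t,k},$$
and (3) proves the claim.

(b) The difference $\hat Y-Y$ is a sum of $n$ martingale differences, each with absolute value and conditional variance at most $1/f$. For $0<\theta\le f$, the bound $e^z\le1+z+z^2$ on $[-1,1]$ gives $\mathbb Ee^{\pm\theta(\hat Y-Y)}\le e^{\theta^2n/f}$. Apply Markov's inequality with $\theta=\sqrt{\Lambda f/n}\le f$. ∎

### 3.3 Main Results

**Theorem (informal).** *For $1\le V_T\le L_T\le T$,*
$$\mathfrak R^{\rm obl}=\tilde\Theta\big(T^{2/3}V_T^{1/3}\big),\qquad \mathfrak R^{\rm rea}=\tilde\Theta\big(\min\{T^{3/4}V_T^{1/4},\,T^{2/3}L_T^{1/3}\}\big).$$

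The first rate follows from Theorem 1 and Proposition 2, and the second from Proposition 1 and Theorem 2. The two propositions are standard and are included for completeness.

## 4 Dynamic Regret Upper Bounds

We call the cap $x/N$, for $x\in[N]$, *arm* $x$. Divide time into $Q=\lceil T/n\rceil$ batches of $n$ rounds, padding the last batch with rounds in which all rewards are zero. Let $y_j(x)$ be the total reward of arm $x$ in batch $j$.

Given a benchmark $\tau$, let $x_j$ be the smallest arm whose cap is at least every $\tau_t$ in batch $j$. This cap exceeds each such $\tau_t$ by at most $1/N$ plus the variation within the batch. The batch maxima form a subsequence of $\tau$, so they have variation at most $V_T$. Using (1),
$$\sum_tr_t(\tau_t)-\sum_jy_j(x_j)\le\frac TN+nV_T,\qquad P:=\sum_{j<Q}|x_{j+1}-x_j|\le NV_T+Q. \tag{4}$$
The term $nV_T$ is the transition cost of Hu et al.

### 4.1 Dynamic Regret Rates against Reactive Opponents

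We use the following known result (Auer et al. 2002; see the Exp3-SIX algorithm of Neu 2015 for adaptive adversaries). With $N$ arms, $T$ rounds, rewards in $[0,1]$ and a given $s\ge0$, there is a bandit algorithm with expected regret $O(\sqrt{NT(s+1)\ln(NT)})$ against every arm sequence with at most $s$ switches. The rewards may depend on past actions.

**Proposition 1.** $\mathfrak R^{\rm rea}=O\big(\min\{T^{3/4}V_T^{1/4},T^{2/3}L_T^{1/3}\}\sqrt{\ln T}\big)$.

*Proof.* For the first bound, take $N=\lceil(T/V_T)^{1/4}\rceil$ and $n=N^3$, and restart the algorithm with $s=0$ in each batch. By (4), the regret is $O(T/N+N^3V_T+QN^2\sqrt{\ln T})$.

For the second bound, take $N=\lceil(T/L_T)^{1/3}\rceil$ and round every $\tau_t$ up to an arm. This costs at most $T/N$ and creates no switches, so the algorithm with $s=\lfloor L_T\rfloor$ applies. ∎

### 4.2 Dynamic Regret Rates against Oblivious Opponents

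Both policies above pay for a search over all $N$ arms whenever the benchmark moves, however short the move. The next result charges each move only in proportion to its length.

**Theorem 1.** *Against oblivious opponents, Algorithm 3 below satisfies*
$$\mathrm{DR}_T(\pi,\tau)=O\big(T^{2/3}V_T^{1/3}\ln^{10}T\big)$$
*for every benchmark $\tau$ of variation at most $V_T$.*

We first solve a search problem without noise and then reduce bidding to it.

#### 4.2.1 A Search Game

A *table* $\omega(j,c,x)\in\{0,1\}$, for $j\in[Q]$, $c\ge1$ and $x\in[N]$, is fixed in advance. In batch $j$ a searcher submits a list of arms $x^1,\dots,x^{d_j}$, called *probes*. Probe $c$ *succeeds* if $\omega(j,c,x^c)=1$, and the searcher sees the outcomes at the end of the batch. The batch is *hit* if some probe succeeds. Let $W$ be the number of batches that are hit.

Fix a path $x_1,\dots,x_Q\in[N]$ of length $P=\sum_{j<Q}|x_{j+1}-x_j|$, unknown to the searcher. Batch $j$ is a *target* if $\omega(j,c,x_j)=1$ for every $c$. A target that is not hit is *missed*. The rest of the table is arbitrary.

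**Algorithm 2 (nested search, with integer parameter $g\in[N]$).**

A *call* $\mathrm{Search}(i,I)$ has a level $i\ge0$ and a window $I\subseteq[N]$ with $|I|\le3g2^i$. It maintains a set of *trackers*, initially empty.

1. In each batch, its list consists of the lists of its live trackers, oldest first, followed by $g$ *fresh* probes drawn independently and uniformly from $I$.
2. Only the first successful probe in the searcher's complete list counts. It is a hit for the call that drew it, and for every tracker and call enclosing that call.
3. If that probe is a fresh probe of this call, at arm $x$, then a tracker of level $i$ is born with *anchor* $x$ and *count* $w=1$.
4. The call ends at its $2^i$-th hit.

A tracker of level $i$ with anchor $x$, born in batch $j$, runs from batch $j+1$ onward. In its successive *phases* $k=0,\dots,i-1$, it runs
$$\mathrm{Search}\big(k,\{x'\in[N]:|x'-x|\le g2^k\}\big)$$
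with new coins. Each of its hits raises its count by one, so $2^k\le w<2^{k+1}$ during phase $k$. It dies at the end of the first batch $e\ge j$ in which $w=2^i$ or $e-j\ge gw$. When a call or tracker ends, so does everything inside it.

The searcher runs $\mathrm{Search}(i_0,[N])$ repeatedly, with new coins each time, where $i_0=\lfloor\log_2(N/g)\rfloor$.

**Lemma 2.** *Let $K\ge4$ be an integer with $2^K>\max\{Q,N\}$. Let $\Lambda\ge1$, and put $\Gamma=10K^2\Lambda$ and $S=Q+N+P$. For every table and path:*

(a) *Always $d_j\le2K^2g^2$ for all $j$, and $\sum_jd_j\le gQ+Kg^2W$.*

(b) *With probability at least $1-2^{K^2}e^{-\Lambda}$, the number of targets is at most $\Gamma(W+S/g)$.*

*Proof of (a).* Each live tracker runs one call, so $d_j$ equals $g$ times one plus the number of live trackers. Trackers of level 0 never run. Nested trackers have distinct levels, and $i_0\le K-1$. Thus each hit contributes to the counts of at most $K-1$ trackers of positive level.

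A tracker born in batch $j$ and alive in batch $e$ has age $e-j\le gw$, where $w$ is its count at the start of batch $e$. The total lifetime of all trackers is therefore at most $gKW$, which gives the bound on $\sum_jd_j$.

Now fix a batch and an integer $0\le a<K$. A live tracker with age in $[2^a,2^{a+1})$ has count at least $2^a/g$, all earned in the preceding $2^{a+1}$ batches. There are at most $2g(K-1)$ such trackers. Summing over $a$ gives $d_j\le g(1+2gK(K-1))\le2K^2g^2$.

*Proof of (b).* Set $x_{Q+1}=x_Q$, and for $i\ge-1$ define
$$\mu[s,e]=\frac1g\sum_{j=s}^e\big(1+|x_{j+1}-x_j|\big),\qquad\alpha_i=5(i+1)\Lambda,\qquad\beta_i=10(i+1)^2\Lambda.$$
We prove the following by induction on $i$.

**Claim.** *Start $\mathrm{Search}(i,I)$ by itself in batch $s$, on any fixed table. With probability at least $1-(Q+1)^ie^{-\Lambda}$, it misses at most $\alpha_i2^i+\beta_i\mu[s,e]$ targets in $[s,e]$, simultaneously for all $e$ such that the call is running in batch $e$ and $x_s,\dots,x_e\in I$.*

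For the analysis, let the call continue after its $2^i$-th hit. This changes nothing before that hit. Attach to each batch $j$ its $g$ fresh probes and an independent random tape for a tracker born in that batch.

*Step 1: hypothetical trackers.* Older trackers come first in the list. Hence the entire future of the trackers born before batch $j$ is determined by the probes and tapes attached to batches before $j$.

A tracker born in batch $j$ therefore plays by itself on an induced table $\omega^j$. In a batch where an older tracker succeeds, $\omega^j$ is zero. In any other batch it equals $\omega$ with the index $c$ shifted past the older trackers' probes. The table $\omega^j$ is independent of the tape of batch $j$.

Let $\mathcal T_j$ be the tracker of level $i$ with anchor $x_j$ that would be born in batch $j$, run on $\omega^j$ with that tape. We define it whether or not it is actually born. Let $w(e)$ be its count at the end of batch $e$. Let $e_j$ be the first $e\ge j$ at which at least one of the following holds:

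- (G) $w(e)=2^i$ or $e=Q$;
- (B) $e-j\ge gw(e)$ or $|x_{e+1}-x_j|>gw(e)/2$.

Call $j$ *good* if (G) holds at $e_j$, and *bad* otherwise. For bad $j$, condition (B) gives
$$w(e_j)\le2\mu[j,e_j]. \tag{5}$$

Throughout $(j,e_j]$, the tracker $\mathcal T_j$ is alive and the path lies in its current window. Apply the induction hypothesis to each phase of each $\mathcal T_j$, conditionally on $\omega^j$ and on the earlier phases. All these conclusions hold except with probability at most
$$Q\sum_{k<i}(Q+1)^ke^{-\Lambda}=\big((Q+1)^i-1\big)e^{-\Lambda}.$$
For $i=0$ there are no phases, so this argument also starts the induction.

A batch after $j$ that our call misses is a target of $\omega^j$, because no older tracker succeeds in it. While $\mathcal T_j$ is alive, such a batch is either hit or missed by $\mathcal T_j$. The phases $k$ begun by batch $e$ satisfy $\sum_k2^k\le\min\{2^i,2w(e)\}$. So for $j\le e\le e_j$, our call misses at most
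$$w(e)+\alpha_{i-1}\min\{2^i,2w(e)\}+\beta_{i-1}\mu[j,e] \tag{6}$$
targets in $[j,e]$. Here the initial count of one accounts for batch $j$ itself.

*Step 2: a scan.* Call batch $j$ *open* if it is a target and no tracker born before $j$ succeeds in it. Starting at $s$, scan the batches up to the last one through which the path has stayed in $I$. At batch $j$, proceed as follows.

- If $j$ is not open, move to $j+1$.
- If $j$ is open and bad, mark $[j,e_j]$ and move to $e_j+1$.
- If $j$ is open and good, inspect its fresh probes. If the first successful one is at $x_j$, mark $[j,e_j]$ and stop. Otherwise move to $j+1$, recording a *plain miss* if they all fail.

Condition on all tapes and on the fresh probes of batches before $j$. This determines whether the scan visits $j$ and whether $j$ is open and good. In that case, let $p$ be the conditional probability of a plain miss. For each $c\le g$, the probability that the first $c-1$ fresh probes fail and the $c$-th is at $x_j$ is at least $p/|I|$. These events are disjoint, so the scan stops with probability at least $gp/|I|\ge p/(3\cdot2^i)$.

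Given that a stop or a plain miss occurs, it is thus a stop with probability at least $2^{-i-2}$. Except with probability $e^{-\Lambda}$, there are at most $4\Lambda2^i$ plain misses.

*Step 3: counting.* Let $e$ be as in the claim. If the scan stops at $j$ under the third rule, then $\mathcal T_j$ is actually born. By (G), the call or the game ends by batch $e_j$, so $e\le e_j$. In every case, each miss in $[s,e]$ is a plain miss or lies in a marked interval.

The marked intervals are disjoint. Of those that meet $[s,e]$, all but the last are bad and contained in $[s,e]$. By (5) and (6), each of these contains at most
$$(2+4\alpha_{i-1}+\beta_{i-1})\,\mu[j,e_j]\le\beta_i\,\mu[j,e_j]$$
misses. For the last interval, apply (6) at $e'=\min\{e,e_j\}$ to get at most $(1+\alpha_{i-1})2^i+\beta_i\mu[j,e']$ misses. Since $4\Lambda+1+\alpha_{i-1}\le\alpha_i$, the claim follows.

To finish, apply the claim to each top-level call, conditionally on its starting batch. There are at most $\min\{Q,\,1+W/2^{i_0}\}$ such calls. Except with probability $Q(Q+1)^{i_0}e^{-\Lambda}\le2^{K^2}e^{-\Lambda}$, the number of targets is at most
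$$W+\alpha_{i_0}(W+2^{i_0})+\beta_{i_0}\frac{Q+P}{g}.$$
Now use $2^{i_0}\le N/g$ and $\max\{1+\alpha_{i_0},\beta_{i_0}\}\le\Gamma$. ∎

#### 4.2.2 The Layered Policy

Set $N=\lceil(T/V_T)^{1/3}\rceil$ and $n=N^2$. Let $K$ be the least integer allowed in Lemma 2, and put
$$\Lambda=4K^2,\qquad\Gamma=10K^2\Lambda,\qquad\gamma=\frac3{40K\Gamma},\qquad H=\lceil2K/\gamma\rceil.$$
For $0\le h\le H$, let $q_h$ be proportional to $(1-\gamma)^{H-h}$, normalized so that $\sum_{h=1}^H2q_h=1$. Let $u_h=\sqrt{3K^2n\Lambda/q_h}$, and note that $u_h\ge4N$.

**Algorithm 3 (layered search).** Layer 0 consists of a *leader* with share zero who always proposes arm 1. Each layer $h\in[H]$ calls the leader of layer $h-1$ its *baseline*. Writing $q=q_h$ and $u=u_h$, the layer operates as follows.

1. Before round 1, draw $g$ uniformly from the powers of two in $[1,N]$, and set $\Delta=gu$. Create a leader with share $q$ and *testers* $c=0,\dots,3K^2g^2-1$, each with share $f=q/(3K^2g^2)$. Thus $\sqrt{n\Lambda/f}=\Delta$.
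2. If $\Delta>n$, the layer is *idle*: all its agents copy the baseline throughout, and we set $W=0$. Otherwise it runs its own copy of Algorithm 2 with parameter $g$, using steps 3–5.
3. At the start of batch $j$, obtain the list $x^1,\dots,x^{d_j}$. Tester $c\in[d_j]$ follows the baseline and arm $x^c$, both with tolerance $\Delta$. All other testers, including tester 0, copy the baseline.
4. The leader follows the baseline with tolerance $u$ and testers $1,\dots,d_j$ with tolerance $\Delta$.
5. At the end of the batch, declare probe $c$ successful if the testers' scores satisfy $\hat Y_c\ge\hat Y_0+10\Delta$.

The owner of a round is drawn by choosing layer $h$ with probability $2q_h$, and then, by a fair coin, either its leader or a uniformly random tester. Lemma 2(a) guarantees that there are enough testers. There are $O(HK^2N^2)$ agents, so the policy runs in polynomial time.

Condition on the auction sequence, and take the path $(x_j)$ from (4). Let $R_h$ be $\sum_jy_j(x_j)$ minus the expected total value of the leader of layer $h$. Define $R_h'$ in the same way for the average of its testers.

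**Lemma 3.** *For every $h\in[H]$,*
$$R_h\le(1-\gamma)R_{h-1}+8u_hS,\qquad R_h+R_h'\le2R_{h-1}+5u_hS.$$

*Proof.* Let $Z_j$ be the baseline's value in batch $j$. The sequence $(Z_j)$ is independent of this layer's $g$. For each possible $g$, define
$$A_g=\{j:\ y_j(x_j)-Z_j\ge20gu\}.$$
First condition on a value of $g$ for which the layer is not idle.

*Step 1: the table.* For every batch $j$, tester $c\ge1$ and arm $x$, draw separate coins in advance. Consider the run of Algorithm 1 that tester $c$ would perform with these coins if it were given arm $x$. The real tester uses the coins of the arm it receives. Let $\omega(j,c,x)$ indicate whether this run would be declared successful. Set $\omega=1$ for indices $c$ beyond the last tester.

This table is determined by the rewards, the owners, the lower layers and the coins just drawn. The rewards are fixed, and the lower layers learn only from their own rounds. Hence the table is independent of the coins of this layer's searcher, and Lemma 2 applies conditionally on it. This is the step that fails against reactive opponents.

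*Step 2: the good event.* Apply both parts of Lemma 1 to all these runs, part (b) to tester 0, and part (a) to the leader in every batch. Apply also Lemma 2(b). The total failure probability is at most
$$\big(18K^2QN^3+2^{K^2}\big)e^{-4K^2}\le2^{-3K^2}.$$
Outside the failure event, a tester $c$ given arm $x$ in batch $j$ satisfies
$$\hat Y_c\ge\max\{Z_j,y_j(x)\}-8\Delta,\qquad|\hat Y_c-Y_c|\le2\Delta,\qquad|\hat Y_0-Z_j|\le2\Delta.$$
Three consequences follow:

- Every tester has $Y_c\ge Z_j-10\Delta$.
- A successful tester has $Y_c\ge Z_j+6\Delta$.
- Every batch in $A_g$ is a target.

Since $3n\Lambda/q=u^2/K^2$, Lemma 1(a) shows that the leader's score in batch $j$ is at least
$$Z_j-2u+4\Delta\,\mathbb 1(j\text{ is hit})-\frac u{K^2}\Big(1+\frac{d_j}g\Big).$$
The average value of the testers is at least $Z_j-10ud_j/(3K^2g)$. Sum these bounds over $j$, using $\sum_jd_j/g\le Q+KgW$ and $K\ge4$. Together with Lemma 2(b), we obtain
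$$\begin{aligned}
\text{total score of the leader}&\ge\textstyle\sum_jZ_j+3\Delta W-3uQ,\\
\text{average total value of the testers}&\ge\textstyle\sum_jZ_j-\Delta W-uQ,\\
\Delta W&\ge gu|A_g|/\Gamma-uS.
\end{aligned}$$

*Step 3: expectations.* We have $\Delta\le n$ and $n/q\le u^2\le n^2$. So on the failure event, each of these inequalities is violated by at most $5n^2Q\le5\cdot2^{5K}$. This contributes less than one in expectation. Scores are unbiased for values. In an idle layer, all agents have value $Z_j$, while $W=0$ and $A_g=\emptyset$. Averaging over $g$ therefore gives
$$R_h\le R_{h-1}-3\,\mathbb E[\Delta W]+3uQ+1,\qquad R_h'\le R_{h-1}+\mathbb E[\Delta W]+uQ+1, \tag{7}$$
$$\mathbb E[\Delta W]\ge\mathbb E\big[gu|A_g|\big]/\Gamma-uS-1. \tag{8}$$
Adding the two inequalities in (7) proves the second assertion.

For the first assertion, suppose $y_j(x_j)-Z_j\ge20u$. Let $g'$ be the largest power of two with $20g'u\le y_j(x_j)-Z_j$. Then $g'\le n/(20u)\le N$, and $y_j(x_j)-Z_j<40g'u$. Consequently,
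$$R_{h-1}\le20uQ+40\sum_{g'}g'u\,\mathbb E|A_{g'}|\le20uQ+40K\,\mathbb E\big[gu|A_g|\big].$$
The last step holds because $g$ is uniform on at most $K$ values and independent of $(Z_j)$. Substituting into (8) and then (7),
$$R_h\le(1-\gamma)R_{h-1}+20\gamma uQ+3uS+3uQ+4\le(1-\gamma)R_{h-1}+8uS.\qquad∎$$

*Proof of Theorem 1.* We show by induction that $R_h\le16u_hS/\gamma$. For $h=0$ this holds because $R_0\le nQ$ and $u_0\ge N(1-\gamma)^{-H/2}\ge Ne^K\ge n$. For $h\ge1$, Lemma 3 and the identity $u_{h-1}=u_h/\sqrt{1-\gamma}$ give
$$R_h\le\frac{16u_hS}\gamma\Big(\sqrt{1-\gamma}+\frac\gamma2\Big)\le\frac{16u_hS}\gamma.$$

The owner of a round is drawn independently of the proposals. So the learner's regret against the path $(x_j)$ equals $\sum_{h=1}^Hq_h(R_h+R_h')$. By Lemma 3 and the Cauchy–Schwarz inequality, this is at most
$$O\Big(\frac S\gamma\sum_{h=1}^Hq_hu_h\Big)=O\Big(\frac S\gamma\sqrt{K^2n\Lambda H}\Big)=O(K^{10}NS).$$
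By (4), $NS=O(T/N+N^2V_T)$, and passing from $(x_j)$ to $\tau$ costs at most $T/N+N^2V_T$. Both quantities are $O(T^{2/3}V_T^{1/3})$, and $K=O(\ln T)$. ∎

**Remark 2.** The proof uses only (1), rewards in $[0,1]$, and observation of the reward played. Theorem 1 thus also holds for Lipschitz bandits on an interval, for posted prices after reflecting the price axis, and for one-sided Lipschitz rewards with many discontinuities as in Dütting et al. (2023).

## 5 Dynamic Regret Lower Bounds

Throughout this section $v_t\equiv1$. Let the competing bid have distribution function
$$G_\circ(b)=\frac1{4(1-b)}\ \text{ for }0\le b\le\tfrac34,\qquad G_\circ(b)=1\ \text{ for } b>\tfrac34.$$
Every bid in $[0,3/4]$ then has expected reward $1/4$, and higher bids earn less.

Given $N$ and $\delta$ with $N\delta\le1/2$, define cells $C_x=[x\delta,(x+1)\delta)$ for $0\le x<N$. Let $G_x$ be the law obtained from $G_\circ$ by lowering every competing bid in $C_x$ to $x\delta$. Thus $G_x=G_\circ((x+1)\delta)$ on $C_x$, and $G_x=G_\circ$ elsewhere. We use two facts.

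- **(F1)** The bid $x\delta$ is optimal under both $G_\circ$ and $G_x$. Under $G_x$ it earns $\frac{1-x\delta}{4(1-(x+1)\delta)}\ge\frac14+\frac\delta4$, while every bid outside $C_x$ earns at most $\frac14$.
- **(F2)** For $b\in C_x$, the winning probabilities $G_\circ(b)$ and $G_x(b)$ lie in $[1/4,1/2]$ and differ by at most $\delta$. The $\chi^2$ and Kullback–Leibler divergences between the two feedback laws, in either order, are therefore at most $6\delta^2$.

### 5.1 Minimax Lower Bound against Reactive Opponents

**Theorem 2.** *There is an absolute constant $c>0$ such that, for $T\ge2^{15}$ and $1\le V_T\le L_T\le T$,*
$$\mathfrak R^{\rm rea}\ge\frac c{\ln T}\,\min\big\{T^{3/4}V_T^{1/4},\ T^{2/3}L_T^{1/3}\big\}.$$
*The bound holds with $v_t\equiv1$ and a deterministic benchmark that maximizes the conditional expected reward in every round.*

We first construct a path that is short but hard to detect. Let $D=2^k\le N$ be powers of two. Take independent fair bits $\xi_{i,a}$, and an independent $\zeta$ uniform on $\{0,\dots,N/D-1\}$. Define
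$$X_j=\zeta+\frac ND\sum_{i=0}^{k-1}2^i\,\xi_{i,\lfloor j/2^i\rfloor},\qquad0\le j<D. \tag{9}$$
Each $X_j$ is uniform on $\{0,\dots,N-1\}$. Digit $i$ changes at most $D/2^i$ times, and each change moves the path by $2^iN/D$. Hence
$$\sum_j|X_{j+1}-X_j|\le kN. \tag{10}$$
Write $\mathrm{ov}(X,X')=\#\{j:X_j=X'_j\}$ for the overlap of two paths.

**Lemma 4.** *Let $K\ge k+1$ and $0<\lambda\le1/(2K)$. Fix $j$ and $x$. If $X$ and $X'$ are independent copies of (9), each conditioned to equal $x$ at time $j$, then $\mathbb Ee^{\lambda\,\mathrm{ov}(X,X')}\le e$.*

*Proof.* For two unconditioned paths, let $U_i$ count the times in a dyadic interval of length $2^i$ at which digits $0,\dots,i-1$ all agree. Then $U_0=1$, and $U_{i+1}$ is the sum of two independent copies of $BU_i$, where $B$ is an independent fair bit.

Put $\phi_i=\mathbb Ee^{\lambda U_i}-1$. We have $\phi_0\le1/K$ and $1+\phi_{i+1}=(1+\phi_i/2)^2$. Therefore
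$$\frac1{\phi_{i+1}}=\frac1{\phi_i}-\frac1{4+\phi_i}\ge\frac1{\phi_i}-\frac14,$$
which gives $\phi_i\le4/(3K)$ for $i\le k$.

The conditioning fixes $\zeta$ and the $k$ bits used at time $j$, and leaves all other bits independent. The times other than $j$ split into dyadic intervals of lengths $2^0,\dots,2^{k-1}$. On the interval of length $2^i$, the digits above $i$ agree, digit $i$ agrees with probability $1/2$, and the lower digits are unconditioned. Thus $\mathrm{ov}(X,X')$ has the law of $1+\sum_{i<k}B_iU_i$ with independent terms, and
$$\mathbb Ee^{\lambda\,\mathrm{ov}(X,X')}=(1+\phi_0)\prod_{i<k}\Big(1+\frac{\phi_i}2\Big)\le e^{(k+1)/K}\le e.\qquad∎$$

Now let $N\ge128$ and $K\ge\max\{3,k+1\}$, and set
$$\delta=\frac1{2KN},\qquad M=N^2,\qquad n=\frac{N^3}{64}.$$
An *epoch* consists of $D$ batches of $n$ rounds, with a path $X$ drawn from (9). In batch $j$, the opponent draws from $G_{X_j}$ until the learner has placed $M$ bids in $C_{X_j}$ during that batch. It draws from $G_\circ$ for the rest of the batch. The benchmark bids $\delta X_j$ throughout batch $j$, which is always optimal by (F1).

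**Lemma 5.** *Every policy has expected regret at least $Dn\delta/11$ in one epoch, on average over $X$.*

*Proof.* Condition on the learner's randomness, so that its bids are functions of past feedback. Let $\mathbb P_\circ$ be the law of the feedback when every round uses $G_\circ$. Let $\Phi_X$ be the likelihood ratio, with respect to $\mathbb P_\circ$, of the feedback law under path $X$.

Call a round of batch $j$ *$X$-active* if its bid is one of the first $M$ bids of that batch in $C_{X_j}$. This is determined by past feedback. The ratio $\Phi_X$ is a product of one factor per round. Each factor has conditional mean one under $\mathbb P_\circ$, and equals one unless the round is $X$-active.

Fix two paths $X$ and $X'$. The product of their factors in a round has conditional mean one unless the round is active for both. In that case $X_j=X'_j$, and the conditional mean is at most $1+6\delta^2$ by (F2). Whatever the learner does, at most $M\cdot\mathrm{ov}(X,X')$ rounds are active for both. Dividing the running product by $e^{6\delta^2}$ in each such round gives a supermartingale, so
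$$\mathbb E_\circ[\Phi_X\Phi_{X'}]\le e^{\lambda\,\mathrm{ov}(X,X')},\qquad\lambda=6\delta^2M=\frac3{2K^2}\le\frac1{2K}. \tag{11}$$

Fix a batch $j$, and let $\bar\Phi_x$ be the average of $\Phi_X$ over paths conditioned on $X_j=x$. By (11) and Lemma 4, $\mathbb E_\circ\bar\Phi_x^2\le e$.

Let $F_x$ be the event that at least $M$ bids of batch $j$ lie in $C_x$. At most $n/M=N/64$ of these events can occur together. By the Cauchy–Schwarz inequality, under the true joint law,
$$\mathbb P(F_{X_j})=\frac1N\sum_x\mathbb E_\circ\big[\bar\Phi_x\mathbb 1(F_x)\big]\le\Big(\frac1N\sum_x\mathbb E_\circ\bar\Phi_x^2\Big)^{1/2}\Big(\frac1N\sum_x\mathbb P_\circ(F_x)\Big)^{1/2}\le\sqrt{\frac e{64}}<\frac14.$$

When $F_{X_j}$ does not occur, the opponent uses $G_{X_j}$ throughout the batch, and at least $n-M\ge n/2$ bids lie outside $C_{X_j}$. By (F1), each of these bids has an expected-reward gap of at least $\delta/4$, and the gap is nonnegative in every round. The expected regret of the batch is the expected sum of these gaps, so it is at least $\frac34\cdot\frac n2\cdot\frac\delta4\ge n\delta/11$. ∎

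*Proof of Theorem 2.* Replace each budget by its minimum with $T/2^{15}$. This changes the claimed bound by at most a constant factor, so we may assume $1\le V_T\le L_T\le T/2^{15}$.

Let $J=\lfloor V_T\rfloor$ and $K=\lceil\log_2T\rceil$. Choose $D$, and then $N$, as the largest powers of two satisfying
$$D\le\min\{L_T/J,\ (T/J)^{1/4}\},\qquad JDN^3/64\le T.$$
Since $JD\le T/2^{15}$, we have $N\ge128$. Since $JD^4\le T$, we have $N\ge D$. Also $K\ge\max\{3,k+1\}$. By maximality,
$$JDn>\frac T8,\qquad N\le4\Big(\frac T{JD}\Big)^{1/3},\qquad JD\ge\frac12\min\{L_T,\,J^{3/4}T^{1/4}\}.$$

Concatenate $J$ epochs with independent paths. In the remaining rounds, use $G_\circ$ and keep the benchmark fixed. The benchmark has at most $JD\le L_T$ switches. By (10), its variation, including the moves between epochs, is at most $J(k+1)N\delta\le J/2\le V_T$.

Lemma 5 applies to each epoch conditionally on the preceding history. The average regret is therefore at least
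$$\frac{JDn\delta}{11}\ge\frac T{176KN}=\Omega\Big(\frac{T^{2/3}(JD)^{1/3}}K\Big)=\Omega\Big(\frac{\min\{T^{2/3}L_T^{1/3},\,T^{3/4}V_T^{1/4}\}}{\ln T}\Big).$$
Some fixed choice of the $J$ paths attains this average. For that choice the benchmark is deterministic. ∎

**Remark 3.** The opponent reacts only by withdrawing a discount. Without that withdrawal, a learner could concentrate a whole batch on a few cells, and (11) would fail. Theorem 1 shows that no oblivious construction can replace it.

### 5.2 Minimax Lower Bound against Oblivious Opponents

The last bound repeats the argument of Kleinberg and Leighton (2003) over independent batches.

**Proposition 2.** *For $1\le V_T\le L_T\le T$, we have $\mathfrak R^{\rm obl}=\Omega(T^{2/3}V_T^{1/3})$.*

*Proof.* Take $J=\lfloor V_T\rfloor$ batches of $n=\lfloor T/J\rfloor$ rounds, with $N=\lceil4n^{1/3}\rceil$ and $\delta=1/(2N)$. In each batch, draw $x$ uniformly and independently, use $G_x$ throughout, and let the benchmark bid $x\delta$. Treat the remaining rounds as before. Both budgets hold.

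Fix a batch and condition on the earlier history. Let $n_x$ count the batch's bids in $C_x$. By (F2), the chain rule and Pinsker's inequality,
$$\mathbb E_xn_x\le\mathbb E_\circ n_x+n\sqrt{3\delta^2\,\mathbb E_\circ n_x}.$$
Averaging over $x$ gives at most $n/N+n\sqrt{3n/(4N^3)}\le n/2$. By (F1), the batch contributes expected regret at least $n\delta/8\ge n^{2/3}/80$. Sum over the $J$ batches and fix a choice of cells that attains the average. ∎

## 6 Conclusion

We have determined, up to logarithmic factors, the minimax dynamic regret of first-price bidding with binary feedback when only the benchmark is required to be regular. The $\sqrt{TV_T}$ rate of Hu et al. cannot be extended to this setting. Under a variation budget it becomes $T^{2/3}V_T^{1/3}$ against oblivious opponents and $T^{3/4}V_T^{1/4}$ against reactive ones. Restarting attains the second rate, and a policy that searches near its past successes attains the first.

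Three questions remain. Our policies use known budgets, and we do not determine the cost of adapting to unknown ones. The logarithmic factors in Algorithm 3 are large, so its guarantee is asymptotic, and a simpler policy with the same rate would be valuable. Finally, we do not treat budgets $V_T<1$, where the two rates must merge into the static one.

## References

Arias-Castro E, Candès EJ, Helgason H, Zeitouni O (2008) Searching for a trail of evidence in a maze. *Annals of Statistics* 36(4).

Arora R, Dekel O, Tewari A (2012) Online bandit learning against an adaptive adversary: From regret to policy regret. *ICML*.

Auer P, Cesa-Bianchi N, Freund Y, Schapire RE (2002) The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32(1).

Balseiro S, Golrezaei N, Mahdian M, Mirrokni V, Schneider J (2023) Contextual bandits with cross-learning. *Mathematics of Operations Research* 48(3).

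Benjamini I, Pemantle R, Peres Y (1998) Unpredictable paths and percolation. *Annals of Probability* 26(3).

Besbes O, Gur Y, Zeevi A (2015) Non-stationary stochastic optimization. *Operations Research* 63(5).

Bubeck S, Devanur NR, Huang Z, Niazadeh R (2019) Multi-scale online learning: Theory and applications to online auctions and pricing. *Journal of Machine Learning Research* 20.

Cesa-Bianchi N, Gaillard P, Gentile C, Gerchinovitz S (2017) Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*.

Dütting P, Guruganesh G, Schneider J, Wang JR (2023) Optimal no-regret learning for one-sided Lipschitz functions. *ICML*.

Feng Y, Rezaeimoghadam A (2026) Optimal contextual pricing in non-stationary environments. arXiv:2610.39803.

Han Y, Zhou Z, Flores A, Ordentlich E, Weissman T (2020) Learning to bid optimally and efficiently in adversarial first-price auctions. arXiv:2007.04568.

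Hu Z, Fan X, Yao Y, Zhang J, Zhou Z (2025) Learning to bid in non-stationary repeated first-price auctions. arXiv:2501.13358.

Jiang F, Zhao Z (2026) On non-stationary dynamic pricing: Adaptivity and optimality. arXiv:2607.24115.

Kleinberg R, Leighton T (2003) The value of knowing a demand curve: Bounds on regret for online posted-price auctions. *FOCS*.

Lattimore T (2015) The Pareto regret frontier for bandits. *NeurIPS*.

Marinov TV, Zimmert J (2021) The Pareto frontier of model selection for general contextual bandits. *NeurIPS*.

Neu G (2015) Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*.

Nguyen N, Gaucher S, Vernade C (2025) Non-stationary Lipschitz bandits. arXiv preprint.

Paes Leme R, Sivan B, Teng Y, Worah P (2021) Learning to price against a moving target. *ICML*. arXiv:2106.04689.

Peng B, Rubinstein A (2023) Near optimal memory-regret tradeoff for online learning. *FOCS*.

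Peng B, Zhang F (2023) Online prediction in sub-linear space. *SODA*.

Schapire RE (1990) The strength of weak learnability. *Machine Learning* 5(2).

Zinkevich M (2003) Online convex programming and generalized infinitesimal gradient ascent. *ICML*.
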